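# Second Order Classification in Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Online classifiers that store a $d\times d$ matrix can have mistake bounds logarithmic in the inverse margin $1/\gamma$. The known bounds for their diagonal versions are polynomial in $1/\gamma$. We show that on i.i.d. data, nearly linear memory suffices to beat every fixed power of $1/\gamma$, at the price of a polynomial factor in $d$. For any distribution separable with margin $\gamma\ge 2^{-d}$, a randomized one-pass algorithm with $O(d\log^2(dT/\gamma))$ bits makes $\exp\big(O(\sqrt{\log d\,\log(d/\gamma)})\big)$ expected mistakes in $T\le 2^d$ rounds. It uses a full second order matrix without ever storing it. Its core is a statistical query algorithm whose complexity obeys the same bound. We prove that this complexity is optimal, up to the constant in the exponent, among statistical query algorithms with $d^{2-\alpha}$ bits. The lower bound holds when $1/\gamma$ lies between a large power of $d$ and the exponential of a small power of $d$.

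## 1 Introduction

An online linear classifier reads one example at a time, predicts its label, and revises a summary of the past. The size of this summary largely decides where the algorithm can be used. The Perceptron keeps one vector in $\mathbb R^d$, and makes at most $1/\gamma^2$ mistakes on data separable with margin $\gamma$.

Second order algorithms also keep a matrix. Examples are the Second Order Perceptron [4], AROW [6] and NAROW [19]. With a matrix the dependence on $1/\gamma$ can become logarithmic, as it does for rescaling and cutting plane methods [10, 24]. In high dimension the matrix does not fit in memory, and it is replaced by its diagonal [9, 19] or by a sketch [17]. Orabona and Crammer [19] proved a mistake bound for diagonal AROW, and showed experimentally that adaptive algorithms are very sensitive to the order of the examples. Taken together, their two themes suggest a question: *when the order is not malicious, how much of the benefit of the full matrix can be had with about the memory of the diagonal?*

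Previous work suggests that the answer is very little. All the distribution-free guarantees we know for nearly linear memory are polynomial in $1/\gamma$, or else exponential in $d$ [2]. Acceleration lowers the degree of the polynomial, for repeated passes over a data set [22] and for least squares [13], but does not remove it. There are strong memory lower bounds for worst-case streams and oracles [7, 18, 25]. In particular, Blanchard [1] considered the feasibility problem with accuracy $e^{-d^{o(1)}}\le\gamma\le d^{-1/2}$, where an adversary supplies the violated constraints. He showed that $d^{1+o(1)}$ bits force $\gamma^{-2+o(1)}$ queries. For i.i.d. regression, Sharan, Sidford and Valiant [21] conjectured that subquadratic memory forces a polynomial dependence on the condition number.

We show that i.i.d. data behave differently. Suppose that $\gamma=d^{-k}$. The Perceptron bound is $d^{2k}$, whereas our algorithm makes $d^{O(\sqrt k)}$ expected mistakes with nearly linear memory, on every distribution with that margin (Corollary 3). For noiseless Gaussian regression, the same method shows that no fixed power of the condition number can be a lower bound (Corollary 1). We also prove that $d^{\Theta(\sqrt k)}$ is the true statistical query complexity of the classification problem, for all memory sizes from nearly linear to $d^{2-\alpha}$. This holds for $k$ between a large constant and a small power of $d$ (Theorems 1 and 2).

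The idea is that a stationary source can stand in for memory. An entry of a covariance matrix can be measured again whenever it is needed, and after rounding it comes out identical each time. A moderate number of examples fixes only the leading digits. We therefore whiten the data in levels, each of which recomputes the previous one on demand. The costs of recomputation multiply across levels, but the cost of precision is paid only once. Balancing the two gives the square root in the exponent.

Several ingredients are borrowed.

- Rounding with a random shift is due to Saks and Zhou [20], and was applied to statistical queries in [12].
- Recursive recomputation saves memory in the cutting plane method of [2].
- Linear systems with re-readable entries can be solved in nearly linear space [16].
- To handle arbitrary distributions we use Lewis weights [15] and the contraction of Cohen and Peng [5], with an exponent close to zero. They replace the outlier removal of [3] and the Forster transform of [8].
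- One counting step in our lower bound follows the orthogonal vector game of [18], which was used recursively in [1].

The results are theoretical. The constants in the exponents are large, so the algorithm improves on the Perceptron only when $1/\gamma$ exceeds a large power of $d$. The lower bound covers statistical query algorithms, not all streaming algorithms.

## 2 Online Learning with Bounded Memory

At each round the learner receives $x\in\mathbb R^d$, predicts a label, and then sees $y\in\{-1,+1\}$. The examples are drawn independently from an unknown distribution. The distribution has *margin* $\gamma$ if $\|x\|\le1$ and $y\,u^\top x\ge\gamma$ almost surely, for some unit vector $u$. The learner knows $\gamma$. It *uses $S$ bits* if all its storage fits in $S$ bits, apart from read access to the current example and to fresh random bits.

A *statistical query* (SQ) [14] is a measurable function $\phi(x,y)\in[-1,1]$. A valid oracle of tolerance $\tau$ returns any number within $\tau$ of $\mathbb E\phi$. Its answer may depend on the earlier queries, so a repeated query can get a different answer. An SQ algorithm has *complexity* $N$ if it makes at most $N$ queries, with tolerance $1/N$.

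Memory-bounded SQ algorithms were studied in [23]. An SQ algorithm uses $S$ bits if each query is determined by an $S$-bit state, the next state by the current state and the answer, and the output classifier by the last state. In the lower bound these maps are arbitrary, and they may also depend on the step number and on a free finite random string. In the upper bound we count all work space.

A *$\tau$-form oracle* for a positive definite matrix $A$ receives $w$ and returns any number in $(1\pm\tau)\,w^\top Aw$. We write $\|w\|_A^2=w^\top Aw$, $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. The orthogonal projection on a subspace $W$ is $\Pi_W$, and $\log$ is in base 2.

For $d\ge2$ and $\gamma,\epsilon\in(0,1/2]$, set
$$L=\Big\lceil\log\frac d{\gamma\epsilon}\Big\rceil,\qquad \ell=\log\frac{dL}\epsilon,\qquad H=\sqrt{L\ell},\qquad P=\big\lceil\sqrt{L/\ell}\,\big\rceil+1,\qquad p=\frac1P .$$We call a quantity *small* if it is at most $2^{O(\ell)}$, *moderate* if it is at most $2^{O(H)}$, and *large* if it is at most $2^{O(L)}$. Each class is closed under products and contained in the next. Polynomials in $d$, $L$ and $1/\epsilon$ are small. Since $P\ell=\Theta(H)$ and $PH=\Theta(L)$,
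$$\text{small}^P\text{ and large}^p\text{ are moderate},\qquad \text{moderate}^p\text{ is small},\qquad\text{moderate}^P\text{ is large}.\tag{1}$$
Our algorithms truncate oracle answers to $O(L)$ bits, which is absorbed in the tolerances.

## 3 General Whitening Procedure and Analysis

We begin with the tool behind all our upper bounds. It applies a whitening matrix to any vector, and applies exactly the same matrix every time, although it stores only a short seed. All proofs are in the Appendix.

**Lemma 1.** *Let $\kappa$ be large and $1/\delta$ moderate. There are a moderate $1/\tau$ and a procedure with a random seed of $O(L)$ bits such that the following holds whenever $\kappa^{-1}I\preceq A\preceq\kappa I$. The matrix $A$ and the seed determine an upper triangular matrix $B$ with*
$$\tfrac18 I\preceq B^\top AB\preceq I .$$
*The entries of $B$ are $O(L)$-bit rationals with a fixed denominator. With probability at least $1-\delta$ over the seed, and for all valid answers of a $\tau$-form oracle for $A$, the procedure computes $Bv$ exactly for every vector $v$ of $O(L)$-bit integers. Each product takes a moderate number of oracle calls, $\mathrm{poly}(d,L)$ time per call, and $O(dLP)$ bits.*

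The point is that $1/\tau$ is only moderate while the condition number is large. The entries of $A$, measured to this accuracy, are far too coarse to determine its inverse.

### 3.1 A better bound for least squares

For Gaussian data an empirical variance is a form oracle, so Lemma 1 applies directly.

**Corollary 1.** *Let $x\sim\mathcal N(0,\Sigma)$ and $y=u^\top x$, where $\|u\|\le1$, $\kappa\ge2$, and the unknown $\Sigma$ satisfies $\kappa^{-1}I\preceq\Sigma\preceq I$. Define $L$ and $H$ with $\gamma=1/\kappa$. A one-pass algorithm with $O(dL^2)$ bits and $2^{O(H)}$ examples finds $w$ with $\|w-u\|\le\epsilon$, with probability at least $1-\epsilon$.*

For $\kappa=d^k$, with $k$ and $\epsilon$ fixed, this is $\kappa^{O(1/\sqrt k)}$ examples. So the polynomial lower bound proposed in [21] cannot hold with an exponent independent of $k$.

## 4 A New Second Order Algorithm

Two obstacles separate regression from classification. The covariance of an arbitrary distribution may be dominated by examples too rare to observe. Also, whitening alone need not enlarge the margin. We address the first with weights, and the second by repeatedly rescaling the examples.

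### 4.1 Weights and search directions

Let $z$ be a known function of the example such that, for an unknown unit vector $u$,
$$\|z\|\le1/\gamma\ \text{ and }\ u^\top z\ge0\ \text{ almost surely},\qquad \Pr[u^\top z\ge\tfrac12]\ge\epsilon/4 .\tag2$$
As in NAROW, the weight of an example in the matrix will depend on its leverage. Here the leverage is estimated from $O(L)$ stored vectors.

**Lemma 2.** *There are a small $\Upsilon\ge1$ and a moderate integer $R$ with the following property. Let $c$ be any constant, let $1/\delta$ be moderate, and assume (2). An SQ procedure of moderate complexity, with $O(dL^2)$ bits, produces two objects. One is a function $r(z)=\max(1,\max_i|v_i^\top z|)$ given by $O(L)$ stored vectors $v_i$. The other is access, as in Lemma 1, to a matrix $B$ with $\|B\|\le1$. With probability at least $1-\delta$ this access is correct, and*

*(a) $r\le\sqrt d/\gamma$ and $\mathbb E\,r^p\le\Upsilon$;*

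*(b) $\Pr[\|B^\top z\|>2r]\le2^{-cL}$;*

*(c) some $a^*$ with $\|a^*\|\le R$ has $z^\top Ba^*\ge0$ almost surely and $\mathbb E\big[r^p\,\mathbf 1\{z^\top Ba^*\ge r\}\big]\ge1/\Upsilon$.*

In the coordinates given by $B$, a first order method finds a direction that helps much more than it hurts.

**Lemma 3.** *Assume (2), and let $\Lambda'\ge1$ be small and $1/\delta$ moderate. An SQ procedure of moderate complexity, with $O(dL^2)$ bits, finds with probability at least $1-\delta$ a vector $v$ such that*
$$\|v\|\le\sqrt d\,R,\qquad \mathbb E\big[(v^\top z)_+^p-\Lambda'(v^\top z)_-^p\big]\ge\frac1{4\Upsilon}.$$

The exponent $p$ has two roles. It is small enough that the weights $r^p$ are moderate, so rare examples cannot dominate. It is also large enough that moderate accuracy in the search controls the negative term.

### 4.2 The algorithm

Write $\xi=yx/\gamma$, so that $u^\top\xi\ge1$. The algorithm in Fig. 1 increases the potential
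$$\Phi(w)=\mathbb E\,\varphi(w^\top\xi),\qquad \varphi(t)=\ln(1+t_+)-\Lambda\ln(1+t_-).$$
Only $w$ is carried from one iteration to the next. The parameters $\Lambda,\Lambda',\eta_0,\eta_1,\nu$ are set in the proof of Theorem 1.

> 1: **Initialize:** $w=0$
> 2: **loop**
> 3: &emsp;Estimate $\Pr[|w^\top\xi|\le1]$ within $\epsilon/8$
> 4: &emsp;**if** the estimate is at most $3\epsilon/8$ **then return** $w$
> 5: &emsp;Define $z=\xi/(1+|w^\top\xi|)$
> 6: &emsp;Find a direction $v$ for $z$ by Lemma 3
> 7: &emsp;Estimate $\Phi(w+\eta v)$ within $\nu/4$, for each power of two $\eta\in[\eta_0,2\eta_1]$
> 8: &emsp;Set $w=w+\eta v$ for the $\eta$ with the largest estimate
> 9: **end loop**

Figure 1: Learning algorithm

**Theorem 1.** *The algorithm in Fig. 1 has SQ complexity $2^{O(H)}$ and uses $O(dL^2)$ bits. For every distribution with margin $\gamma$ and every valid oracle, with probability at least $1-\epsilon/2$ it returns $w$ with $\Pr[y\,w^\top x\le0]\le\epsilon$.*

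**Corollary 2.** *A one-pass algorithm with $O(dL^2)$ bits learns every distribution with margin $\gamma$ to error $\epsilon$, with probability at least $1-\epsilon$, from $2^{O(H)}$ i.i.d. examples. Its amortized time per example is $d\cdot\mathrm{poly}(L)$. The same holds, with the error measured on the clean labels, if labels are flipped independently with a known constant probability below $1/2$.*

**Corollary 3.** *Given $T\ge2$, define $L$ and $H$ with $\epsilon=1/(4\lceil\log T\rceil)$. An online classifier with $O(dL(L+\log T))$ bits makes $2^{O(H)}$ expected mistakes on $T$ i.i.d. examples from any distribution with margin $\gamma$. If $\gamma\ge2^{-d}$ and $T\le2^d$, this bound is*
$$2^{O\left(\sqrt{\log d\,\log(d/\gamma)}\right)},$$
*which is at most $d^{O(1/a)}\gamma^{-a}$ for every $a\in(0,1]$.*

## 5 A Matching Lower Bound

Without a memory limit, the SQ complexity of this problem is polynomial in $d$ and $\log(1/\gamma)$ [3, 10]. We now show that with $d^{2-\alpha}$ bits the exponent in Theorem 1 is the right one.

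**Theorem 2.** *For every $\alpha\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $d$ and all $\gamma$ with $d^{1/c^2}\le1/\gamma\le2^{d^c}$. Consider any randomized SQ algorithm with at most $d^{2-\alpha}$ bits and complexity at most*
$$N=2^{c\sqrt{\log d\,\log(1/\gamma)}} .$$
*For some distribution with margin $\gamma$ and some valid oracle, its output classifier, linear or not, has expected error at least $0.49$.*

For such margins and error $0.1$, the SQ complexity is therefore $2^{\Theta(\sqrt{\log d\,\log(1/\gamma)})}$ at every memory size from a constant times $d\log^2(1/\gamma)$ up to $d^{2-\alpha}$.

The hard distribution hides one informative coordinate under layers of Gaussian noise, each confined to a secret subspace. A query sees through a layer only along directions almost orthogonal to its subspace. An algorithm with $S$ bits can name only about $S/d$ such directions, and the covariance along them consists of about $(S/d)^2$ numbers. Each layer thus slows the flow of information by a factor of about $d^2/S$. Each layer also shrinks the margin by a factor polynomial in $N$.

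Two lemmas connect this picture to arbitrary queries. The first reduces a query to a few linear measurements.

**Lemma 4.** *Let $d\ge16$, $n\le d/20$ and $K\ge d^{20}$, and let $k\ge1$ be an integer. Let $\phi:\mathbb R^d\to[-1,1]$ be measurable and vanish outside the ball of radius $d^2$. For an $n\times(d-n)$ standard Gaussian matrix $G$, define*
$$F(z)=\mathbb E_{h,g}\,\phi\big(K^{-2}z+K^{-4}h+Gg,\ g\big),\qquad z\in\mathbb R^n,$$
*where $h,g$ are independent standard Gaussian vectors. With probability at least $1-K^{-dk/3}$ over $G$, some subspace $W$ of dimension less than $k$ satisfies*
$$|F(z)-F(\Pi_Wz)|\le2(1+\|z\|)/K\qquad\text{for all }z.\tag3$$

The second recovers a covariance on a growing subspace.

**Lemma 5.** *Let $d$ be sufficiently large. Let $A$ be positive definite, of order at most $d$ and condition number at most $\kappa$, where $\kappa\ge2$. Suppose that we have a $\tau$-form oracle for $A$ with $\tau\le d^{-3}$. Starting from a line on which the form of $A$ is known, one can maintain a quadratic form within a factor $1\pm d^2\tau$ of it on a growing subspace. Going from dimension $k$ to $k+1$ takes $O(k\log\kappa)$ calls.*

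## 6 Conclusion

On i.i.d. separable data, a second order matrix can be recomputed instead of stored. This gives nearly linear memory together with a dependence on $1/\gamma$ below every fixed power, and the resulting exponent is optimal for statistical query algorithms in the range of Theorem 2. We have not proved the lower bound for learners that keep raw examples, and that extension remains open. It also remains to be seen whether a few levels of the recursion can be made useful in practice.

## A Appendix

*Proof of Lemma 1.* Increase $\kappa$ to a power of 4. By (1), there is a moderate integer $1/\mu$ with $(24\mu)^P\le\kappa^{-2}$. Set $h=\mu/d$, $Z=\lceil3Pd^2/\delta\rceil$ and $\tau=h/Z$. The seed consists of independent uniform shifts $\omega_0,\dots,\omega_{P-1}\in\{0,1/Z,\dots,1-1/Z\}$.

**The matrix.** Put $B_0=\kappa^{-1/2}I$ and $A_j=B_j^\top AB_j$, so that $\kappa^{-2}I\preceq A_0\preceq I$. Suppose that $A_j\preceq I$, and define
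$$(C_j)_{ik}=h\big\lfloor (A_j)_{ik}/h+\omega_j\big\rfloor+2\mu\,\mathbf 1\{i=k\}.$$
Rounding moves each entry by at most $h$. Hence $A_j+\mu I\preceq C_j\preceq A_j+3\mu I\preceq4I$.

Let $T^*$ be the upper triangular matrix with positive diagonal and $T^{*\top}C_jT^*=I$. Obtain $T_j$ by rounding the entries of $\frac34T^*$ toward zero, to multiples of $1/(8d)$. This perturbation has norm at most $1/8$, so the singular values of $C_j^{1/2}T_j$ lie in $[1/2,1]$. Set $B_{j+1}=B_jT_j$. Then $A_{j+1}\preceq T_j^\top C_jT_j\preceq I$. If $A_j\succeq mI$, then $A_j\succeq\frac m{m+3\mu}C_j$, and so
$$A_{j+1}\succeq\frac m{4(m+3\mu)}I\succeq\min\Big(\frac18,\frac m{24\mu}\Big)I .$$
Thus $B=B_P$ satisfies the stated inequalities. Since $\|T^*\|\le\mu^{-1/2}$, the entries of $T_j$ have $O(H)$ bits. Those of $B_j$ have $O(L)$ bits, with denominator $\sqrt\kappa(8d)^j$.

**Repeatable entries.** Given columns $b_i,b_k$ of $B_j$, query $b_i+b_k$ and $b_i-b_k$. A quarter of the difference of the answers is within $\tau$ of $(A_j)_{ik}$. Rounding it gives exactly $(C_j)_{ik}$, unless $(A_j)_{ik}/h+\omega_j$ is within $1/Z$ of an integer. Since $A_j$ does not depend on $\omega_j$, this event has probability at most $3/Z$. A union bound over the $Pd^2$ entries gives failure probability at most $\delta$. Outside this event every recomputation is correct, however many are made.

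**Computation.** The $i$-th column of $T^*$ is $C_{[i]}^{-1}e_i/\sqrt{(C_{[i]}^{-1})_{ii}}$, padded with zeros, where $C_{[i]}$ is the leading $i\times i$ block of $C_j$. By Cramer's rule, an entry of $T_j$ can be computed exactly from three minors of the integer matrix $C_j/h$. Each minor has $O(dH)$ bits.

To compute a minor, work modulo $O(dH)$ small primes larger than $d$, one prime at a time. The traces of the first $d$ powers of the submatrix are obtained by multiplying it repeatedly into each basis vector. Newton's identities then give the determinant, and the residues are combined by Chinese remaindering as they arrive. This takes $O(dH)$ bits and $\mathrm{poly}(d,L)$ reads of entries.

We compute $B_{j+1}v$ as $B_j(T_jv)$. Each read of an entry of $C_j$ costs two products with $B_j$ and two oracle calls. The number of calls therefore grows by a small factor per level, and is moderate by (1). The recursion has depth $P$, and each frame holds $O(dL)$ bits. □

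*Proof of Corollary 1.* Let $\zeta=\epsilon^2/(8\kappa)$, and let $A$ be the matrix of the form
$$(a,c)\mapsto\mathbb E(a^\top x+cy)^2+\zeta c^2=\|a+cu\|_\Sigma^2+\zeta c^2 .$$
Its eigenvalues are within a large factor of 1, and the last diagonal entry of $A^{-1}$ is $1/\zeta$. By the chi-squared tail bound, a moderate number of fresh examples per call implements the form oracle, with total failure probability $\epsilon/2$.

Apply Lemma 1 in dimension $d+1$ with $\delta=\epsilon/2$, and let $(a,c)$ be the last column of $B$. Since $B$ is upper triangular and $BB^\top\succeq A^{-1}/8$, we have $c^2\ge1/(8\zeta)$. Also $\|a+cu\|_\Sigma\le1$. So $w=-a/c$ satisfies $\|w-u\|^2\le8\kappa\zeta=\epsilon^2$. □

*Proof of Lemma 2.* We may increase $c$ freely, and we do so at the end.

**Exact weights.** For $0\le k\le2LP$ let $\lambda_k=2^{2L-kp}$, and define
$$\rho_A(z)=\max(1,\|z\|_{A^{-1}}),\qquad\Psi_k(A)=\lambda_kI+\mathbb E\big[\rho_A(z)^{p-2}zz^\top\big].$$
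Positive definite matrices are complete in the metric $\Delta(A,A')=\min\{s:e^{-s}A\preceq A'\preceq e^sA\}$. If $\Delta(A,A')=s$, the weights $\rho_A^{p-2}$ and $\rho_{A'}^{p-2}$ differ by a factor at most $e^{(1-p/2)s}$. So $\Psi_k$ is a contraction with factor $1-p/2$, and it has a fixed point $A_k^*$. Since $\Delta(\Psi_k(A),\Psi_{k+1}(A))\le p$, contraction gives $\Delta(A_k^*,A_{k+1}^*)\le2$.

**Computed weights.** Start from $A_0=\lambda_0I$. Given $A_k$, obtain $B_k$ from Lemma 1 with a fresh seed. Draw $m=O(L)$ independent uniform sign vectors $g_i$, store the vectors $B_kg_i$, and define
$$r_k(z)=\max\big(1,\max_i|z^\top B_kg_i|\big),\qquad A_{k+1}=\lambda_{k+1}I+\mathbb E\big[r_k^{p-2}zz^\top\big].$$
The matrix $A_{k+1}$ is specified by the stored vectors alone. It is enough to keep two consecutive lists of vectors, which take $O(dL^2)$ bits. All the $A_k$ lie between $I$ and $2^{2L+1}I$, so $\|B_k\|\le1$ and $\rho_{A_k}\le1/\gamma$.

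Call $z$ *good* at step $k$ if $\max_i|z^\top B_kg_i|\ge\|B_k^\top z\|/2$. By the Paley–Zygmund inequality, each $g_i$ achieves this with probability at least $3/16$. By Markov's inequality, a suitable $m=O(L)$ ensures that the bad $z$ have mass at most $2^{-cL}$ at every step, except with probability $\delta/2$. Allocate the other $\delta/2$ to the seeds. Since $A_k^{-1}/8\preceq B_kB_k^\top\preceq A_k^{-1}$,
$$r_k\le\sqrt d\,\rho_{A_k}\ \text{ always},\qquad r_k\ge\rho_{A_k}/6\ \text{ for good }z.\tag4$$
The bad $z$ contribute at most $2^{-cL}\gamma^{-2}I\preceq I$ to $A_{k+1}$. Hence $\Delta(A_{k+1},\Psi_{k+1}(A_k))\le\ln(37d)$. The errors $e_k=\Delta(A_k,A_k^*)$ satisfy $e_0\le1$ and
$$e_{k+1}\le\ln(37d)+(1-p/2)(e_k+2).$$
It follows that $e_k\le2P(\ln(37d)+2)=O(H)$, and also that $\Delta(A_k,A_{k+1})=O(H)$.

**The form oracle.** We must estimate $V=w^\top A_{k+1}w$ for $w\neq0$, to the relative accuracy $\tau\le1/10$ required by Lemma 1. We have $V=\mathbb EY$, where $Y=\lambda_{k+1}\|w\|^2+r_k^{p-2}(w^\top z)^2$. Always $Y\le2^{2L+1}V$. For good $z$, Cauchy–Schwarz and (4) give
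$$Y\le\big(1+36\,e^{\Delta(A_k,A_{k+1})}\gamma^{-p}\big)V\le R'V$$
for a known moderate $R'$.

Given $U\ge V$, query $\min(1,Y/(R'U))$ with tolerance $\tau/(8R')$, and multiply the answer by $R'U$. For $c$ large enough, the result is within $\tau U/8+\tau V/2$ of $V$. If it is below $U/3$, then $V\le U/2$, and we halve $U$ and repeat. Otherwise $V\ge U/4$, and the result is within $\tau V$ of $V$. Starting from $U=2^{2L+1}\|w\|^2$, this takes $O(L)$ queries.

**The three properties.** Output $B=B_k$ and $r=r_k$ for $k=2LP$, where $\lambda_k=1$. Property (b) holds by the definition of good. Write $A^*=A_k^*$ and $\rho=\rho_{A^*}$. By (4) and the bound on $e_k$, there is a moderate $K$, independent of $c$ and $\delta$, with
$$r\le K\rho,\qquad r\ge\rho/K\ \text{ for good }z,\qquad\|B^{-1}u\|\le K\|u\|_{A^*}.$$
Multiplying the fixed point equation by $(A^*)^{-1}$ and taking traces gives $\mathbb E[\rho^{p-2}\|z\|^2_{(A^*)^{-1}}]\le d$. Hence $\mathbb E\rho^p\le d+1$. This and (4) prove (a) with $\Upsilon=16(d+1)K^p/\epsilon$, which is small by (1).

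For (c), let $s=u^\top z/(\rho\|u\|_{A^*})\in[0,1]$ and $\theta=\frac13(8(d+1)/\epsilon)^{-P}$. We claim that
$$\mathbb E[\rho^p\,\mathbf 1\{s\ge\theta\}]\ge\epsilon/8.\tag5$$

- Suppose that $\|u\|_{A^*}^2\ge2$. The fixed point equation gives $\mathbb E[\rho^ps^2]=1-\|u\|_{A^*}^{-2}\ge1/2$. The event $s<\theta$ contributes at most $(d+1)\theta^2\le1/4$, and (5) follows.
- Suppose that $\|u\|_{A^*}^2<2$. By (2) and Markov's inequality, with probability at least $\epsilon/8$ we have both $u^\top z\ge1/2$ and $\rho^p\le8(d+1)/\epsilon$. On this event $s\ge\theta$, and (5) follows because $\rho\ge1$.

The bad $z$ contribute at most $2^{-cL}/\gamma\le\epsilon/16$ to (5). Take $a^*=KB^{-1}u/(\theta\|u\|_{A^*})$. Then $z^\top Ba^*=K\rho s/\theta$ is nonnegative, and it is at least $r$ when $s\ge\theta$. This proves (c) with $R=\lceil K^2/\theta\rceil$, which is moderate by (1). □

*Proof of Lemma 3.* Let $\Gamma=(4\Upsilon^2\Lambda')^P$, which is moderate. Take $r$ and $B$ from Lemma 2. On the cube $[-R,R]^d$, consider the concave function
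$$f(a)=\mathbb E\big[r^p\chi(z^\top Ba/r)\big],\qquad\chi(s)=\min(1,s,\Gamma s)=\min(1,s_+)-\Gamma s_- .$$
By (c), $f(a^*)\ge1/\Upsilon$. A supergradient has coordinates $\mathbb E[r^{p-1}\chi'(z^\top Ba/r)\,z^\top Be_i]$, where $\chi'$ is the right derivative. The integrand is always at most $\Gamma/\gamma$ in absolute value. Outside the event in (b) it is at most $2\Gamma(\sqrt d/\gamma)^p$, which is moderate. We compute $Ba$ and $Be_i$, and query the integrand clipped at the latter bound. For $c$ large enough, this gives the coordinate to any prescribed accuracy whose reciprocal is moderate.

Run $n$ steps of projected supergradient ascent. Suppose that the estimates have norm at most $M$ and error at most $e$, and let $D=2\sqrt dR$ be the diameter of the cube. The usual analysis shows that the average iterate is suboptimal by $O(DM/\sqrt n)+eD$. So moderate $n$ and $1/e$ yield a point $a$ with $f(a)\ge1/(2\Upsilon)$. Rounding the estimates and the step size to a fixed grid keeps all iterates exact in $O(dL)$ bits.

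Let $v=Ba$ and $s=v^\top z/r$. Then $\|v\|\le\sqrt dR$, and
$$\mathbb E(v^\top z)_+^p=\mathbb E[r^ps_+^p]\ge\mathbb E[r^p\min(1,s_+)]\ge\frac1{2\Upsilon}.$$
From $f(a)\ge0$ and (a) we get $\mathbb E[r^ps_-]\le\Upsilon/\Gamma$. By Hölder's inequality,
$$\mathbb E(v^\top z)_-^p\le(\mathbb Er^p)^{1-p}\big(\mathbb E[r^ps_-]\big)^p\le\Upsilon\,\Gamma^{-p}=\frac1{4\Upsilon\Lambda'}.\qquad\square$$

*Proof of Theorem 1.* Set
$$\bar t=\frac{\sqrt dR}\gamma,\qquad\eta_0=(16\Upsilon\bar t)^{-2},\qquad\eta_1=(16\Upsilon)^P,\qquad\nu=\frac{\eta_0^p}{16\Upsilon}.$$
By (1), $1/\nu$ is moderate. Let $\bar L=C_1L$ and $n=\lceil2\bar L/\nu\rceil+1$. Choose the constant $C_1$ so that $\ln(1+2n\eta_1\bar t)\le\bar L$. This is possible because $\nu,\eta_1,\bar t$ do not depend on $C_1$. Then $\ln(1+|w^\top\xi|)\le\bar L$ for every vector considered in the first $n$ iterations.

Set $\Lambda=3\bar L/\epsilon$ and $\Lambda'=16\Lambda\bar L$, both of which are small. Use Lemma 3 with $\delta=\epsilon/(2n)$, and assume that all its calls succeed. A run that exceeds its budget is stopped.

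If line 4 does not return, then $\Pr[|w^\top\xi|\le1]\ge\epsilon/4$, so $z$ satisfies (2). Write $t=v^\top z$, so that $|t|\le\bar t$. Define
$$f(\eta)=\mathbb E\big[\min(1,\eta t_+)-\Lambda'\min(1,\eta t_-)\big].$$
For $s\ge0$ we have $\int_0^\infty\min(1,\eta s)\eta^{-p-1}d\eta=s^p/(p(1-p))$. Lemma 3 therefore gives $\int_0^\infty f(\eta)\eta^{-p-1}d\eta\ge P/(4\Upsilon)$. Since $f(\eta)\le\min(1,\eta\bar t)$ and $p\le1/2$, the ranges $\eta<\eta_0$ and $\eta>\eta_1$ each contribute at most $P/(16\Upsilon)$. The remaining range has total weight at most $P\eta_0^{-p}$. Hence $f(\eta)\ge2\nu$ for some $\eta\in[\eta_0,\eta_1]$.

A step of size $\eta'$ changes $m=w^\top\xi$ to $m+(1+|m|)h$, where $h=\eta't$. We claim that
$$\varphi\big(m+(1+|m|)h\big)-\varphi(m)\ge\tfrac12\min(1,h_+)-4\Lambda\bar L\min(1,h_-).\tag6$$
Indeed, $1\le(1+|s|)\varphi'(s)\le\Lambda$ for $s\ne0$. For $h\ge0$ the gain is thus at least $\ln(1+h)$. For $-1/2\le h<0$ the loss is at most $2\Lambda|h|$. For $h<-1/2$ the loss is at most $2\Lambda\bar L$, since both values lie in $[-\Lambda\bar L,\bar L]$.

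Apply (6) with the power of two $\eta'\in[\eta,2\eta)$. It gives $\Phi(w+\eta'v)-\Phi(w)\ge f(\eta)/2\ge\nu$. So line 8 gains at least $\nu/2$. Since $\Phi(0)=0$ and $\Phi\le\bar L$, the algorithm returns within $n$ iterations. Its complexity is therefore moderate. All iterates share a denominator of $O(L)$ bits, so $w$ is stored exactly.

On return, $\Pr[|w^\top\xi|\le1]\le\epsilon/2$. Moreover, $\Phi(w)\ge0$ gives $\Lambda\ln2\cdot\Pr[w^\top\xi<-1]\le\bar L$, so this probability is also at most $\epsilon/2$. □

*Proof of Corollary 2.* Answer each query by averaging over a moderate number of fresh examples. By Hoeffding's inequality, all answers are valid with probability at least $1-\epsilon/2$. For noise rate $\beta$, average the unbiased estimate $[(1-\beta)\phi(x,y)-\beta\phi(x,-y)]/(1-2\beta)$, as in [14].

For the running time, first round each instance toward zero, to $O(L)$ bits per coordinate, both in training and in prediction. This preserves margin $\gamma/2$. Evaluating a query then takes $O(L)$ inner products and some scalar arithmetic. The $\mathrm{poly}(d,L)$ work between queries is amortized over a sufficiently long batch, still of moderate size. □

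*Proof of Corollary 3.* We boost by filtering [11]. Let $J=\lceil\log T\rceil$. Corollary 2 gives expected error at most $2\epsilon=1/(2J)$ from a moderate number $n$ of examples.

Stage $j=1,\dots,J$ trains $2j-1$ classifiers in turn. Let $e(x,y)$ count the classifiers of this stage that are already trained and err on $(x,y)$. To train the next one, accept each example with probability $2^{\min(e,j)-j}$ until $n$ are accepted. The accepted examples are i.i.d. from a distribution with margin $\gamma$.

Let $Z=\mathbb E_{x,y}2^{\min(e,j)}$, which is initially 1. A new classifier multiplies $Z$ by at most one plus its error on the filtered distribution. So the final $Z$ has expectation at most $(1+\frac1{2J})^{2J}\le3$. The majority vote errs only when $e\ge j$, and therefore has expected error at most $3\cdot2^{-j}$. The expected length of the stage is at most $2jn2^j$.

During stage $j+1$ we predict with the vote of stage $j$, which is independent of the new examples. By Wald's identity this costs at most $12(j+1)n$ expected mistakes. Stage 1 costs at most $4n$, and the rounds after stage $J$ cost at most $3T2^{-J}\le3$. The total is $O(nJ^2)$, which is moderate. The two votes kept at any time take $O(dLJ)$ bits.

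If $\gamma\ge2^{-d}$ and $T\le2^d$, then $\ell=O(\log d)$ and $L=O(\log(d/\gamma))$. The last claim follows from the arithmetic–geometric mean inequality. □

*Proof of Lemma 4.* Assume that $\|\phi\|_2>0$, and put $D=d-n$. Let $\hat\phi(a,b)$ be the unitary Fourier transform, with $a\in\mathbb R^n$ and $b\in\mathbb R^D$. Define the measure
$$d\mu_G=\|\phi\|_2^{-2}\,|\hat\phi(a,b)|^2\,e^{-\|G^\top a+b\|^2/2}\,da\,db .$$
Call a $k$-tuple of frequencies *spread* if each $a_i$ is at distance more than $K$ from the span of the preceding ones. Fix such a tuple and condition on $G^\top a_1,\dots,G^\top a_{i-1}$. Then $G^\top a_i+b_i$ is Gaussian with covariance $s^2I_D$ for some $s>K$. So $e^{-\|G^\top a_i+b_i\|^2/2}$ has conditional mean at most $K^{-D}$.

By Plancherel's theorem, the expected $\mu_G^{\otimes k}$-mass of spread tuples is thus at most $K^{-Dk}$. By Markov's inequality, this mass is below $K^{-Dk/2}$ except with probability $K^{-Dk/2}\le K^{-dk/3}$. In that case some $W$ of dimension less than $k$ has
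$$\mu_G\{\mathrm{dist}(a,W)>K\}\le K^{-D/2}.$$
Otherwise, integrating over one frequency at a time would give mass at least $K^{-Dk/2}$.

Again by Plancherel's theorem,
$$F(z)=(2\pi)^{-d/2}\int\hat\phi(a,b)\,e^{iK^{-2}a^\top z}\,e^{-K^{-8}\|a\|^2/2-\|G^\top a+b\|^2/2}\,da\,db .$$
Split this as $F_{\rm far}+F_{\rm near}$, according to whether $\mathrm{dist}(a,W)>K$. Cauchy–Schwarz gives, for every $z$,
$$|F_{\rm far}(z)|\le\|\phi\|_2\,K^{-D/4}K^{2n}\le(2d^2)^{d/2}K^{-d/8}\le1/K .$$
In particular, $|F_{\rm near}|\le2$ everywhere. On any line perpendicular to $W$, the function $F_{\rm near}$ has frequencies in $[-1/K,1/K]$. Bernstein's inequality states that a function bounded by $M$ with frequencies in $[-\omega,\omega]$ has derivative bounded by $\omega M$. Hence $|F_{\rm near}(z)-F_{\rm near}(\Pi_Wz)|\le2\|z\|/K$, which proves (3). □

*Proof of Lemma 5.* Maintain a basis $f_1,\dots,f_k$ whose Gram matrix $M$ in the inner product of $A$ is within $1/(2d)$ of the identity in every entry. Also maintain a symmetric estimate $\hat M$, within $O(\tau)$ of $M$ in every entry. Since $M\succeq I/2$, this estimate gives the required form.

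Let $f$ be a Euclidean unit vector in the new subspace, perpendicular to the old one. Measure $\nu=(1\pm\tau)\|f\|_A$. By polarization, measure $c_i=f_i^\top Af/\nu\pm O(\tau)$ for each $i$. If all $|c_i|\le1/(4d)$, append $f/\nu$ to the basis. Otherwise replace $f$ by $f-\nu\sum_i(\hat M^{-1}c)_if_i$ and repeat.

Since $\|c\|=O(1)$, after a replacement every $|f_i^\top Af|$ is $O(\sqrt d\,\tau\nu)$. If the test fails again, $\|f\|_A$ must therefore have dropped to $O(d^{3/2}\tau\nu)$, which is less than half its previous value. The Euclidean norm of $f$ stays at least 1. So there are $O(\log\kappa)$ repetitions, of $O(k)$ calls each. □

*Proof of Theorem 2.* Implicit constants in this proof depend only on $\alpha$. Set
$$S=\lfloor d^{2-\alpha}\rfloor,\quad q=\lceil d^{\alpha/2}\rceil,\quad J=\lceil\log_qN\rceil+\lceil4/\alpha\rceil,\quad D=\Big\lfloor\frac d{40J}\Big\rfloor,\quad\beta=d^{\alpha/20},$$
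$$\tau_j=N^{-1}d^{-5(J+1-j)}\ \ (0\le j\le J),\qquad\sigma=d^{-20}\tau_0,\qquad K=(d/\sigma)^{J+1}.$$
Since $N\ge d$, we have $J=O(\log N/\log d)$ and $\log(1/\sigma)=O(\log N)$. Thus $\log K=O(c^2\log(1/\gamma))$. Fix $c\le\alpha/40$ so that $K^4\le1/\gamma$. Then $J\le\log K\le d^{\alpha/40}=o(\beta)$ and $D\ge d/\beta$. Also $n=1+JD\le d/20$.

**The distribution.** Let $\varsigma\in\{-1,+1\}$. Let $t,g_0\in\mathbb R$, $g_1,\dots,g_J\in\mathbb R^D$, $h\in\mathbb R^n$ and $g\in\mathbb R^{d-n}$ be independent standard Gaussians. Define
$$z_0=\varsigma t+\sigma g_0,\qquad z_j=(\sigma z_{j-1}+G_jg_j,\ g_j),$$
$$x=(K^{-2}z_J+K^{-4}h+Gg,\ g),\qquad y=\mathrm{sign}(t).$$
We will choose the matrices in the order $G,G_J,\dots,G_1$, each of norm at most $3\sqrt d$. Each step of the recursion can be inverted by a linear map of norm at most $d/\sigma$. So the covariance $\Sigma_j$ of $(t,z_j)$ has eigenvalues in $[K^{-2},d^2]$.

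Let $u_0=\varsigma$, $u_j=\sigma^{-1}(u_{j-1},-G_j^\top u_{j-1})$ and $u=K^2(u_J,-G^\top u_J)$. Then $\|u\|\le K^3$ and
$$u^\top x=t+\varsigma\sigma g_0+K^{-2}u_J^\top h .$$
The last two terms together have standard deviation at most $2\sigma$. So the event $\{y\,u^\top x\ge\sigma,\ \|x\|\le d^2\}$ has probability $1-O(\sigma)$. Let $\mathcal D_\varsigma$ be the law of $(x/d^2,y)$ conditioned on this event. It has margin at least $K^{-4}\ge\gamma$. The two distributions differ by a flip of the label, so the errors of any classifier on them sum to 1.

**Programs.** A *program at level $j$* runs in at most $N$ phases. It keeps $S$ bits between phases, and has unlimited memory within a phase. In each phase it makes at most $Q\le S$ calls, on unit vectors, to a $\tau_j$-form oracle for $\Sigma_j$. It may use the phase number and the random string.

We build deterministic *simulators*, each of which answers the queries of one level by calling the level below. A simulator sees only the queries and the phase boundaries, and its answers are always valid. A program followed by a simulator is a program at the next level, once we cut it off at the call budget established below. The simulators themselves are never cut off.

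**From statistical queries to level $J$.** View a query as two functions of $x$, one for each label, vanishing outside the ball of radius $d^2$. Let $F_{+1},F_{-1}$ be the corresponding functions in Lemma 4. The simulator chooses a subspace $W$ of least dimension that satisfies (3) for both. The true answer is then within $O(\sigma+d/K)$ of $\mathbb E\,F_{\mathrm{sign}(t)}(\Pi_Wz_J)$.

The simulator estimates the covariance of $(t,\Pi_Wz_J)$ by Lemma 5, starting from the known variance of $t$. It returns the expectation under the estimated Gaussian. The two Gaussians are within $O(d^3\tau_J)$ in total variation, so the answer is within $1/N$ of the truth.

For a fixed random string, the algorithm can present at most $2N2^S\le2^{2S}$ functions. Apply Lemma 4 to all of them with $k=\lceil S/d\rceil$. Except with probability $2^{-d}$ over a Gaussian $G$, every $W$ has dimension at most $2k$. A query then costs at most $4\beta k^2\le S$ calls.

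A Gaussian matrix of these dimensions has norm at most $3\sqrt d$ with probability at least $1/2$. By averaging, we can fix such a $G$ for which the budget holds for all but a fraction $2^{1-d}$ of the random strings. We obtain a program at level $J$, with one phase per query.

**From level $j$ to level $j-1$.** Write a call as $(a_0,a,b)$, following the blocks of $(t,z_j)$. Its exact answer is
$$V=\mathrm{Var}(a_0t+\sigma a^\top z_{j-1})+\|G_j^\top a+b\|^2.\tag7$$
The simulator keeps a subspace $W$, reset to zero at the start of each phase. A call is *new* if
$$\mathrm{dist}(a,W)>\|G_j^\top a+b\| ,$$
and in that case $a$ is added to $W$. After this step $\mathrm{dist}(a,W)\le\sqrt V$. So replacing $a$ by $\Pi_Wa$ in the first term of (7) changes $\sqrt V$ by at most $\sigma d\sqrt V$.

The simulator evaluates the modified first term with the form maintained by Lemma 5, and the second term exactly. It rounds the sum to a power of $1+\tau_j/4$. The relative error is at most $\tau_j/4+O(\sigma d+d^2\tau_{j-1})\le\tau_j$. The answers belong to a set of size $O(\tau_j^{-1}\log K)\le2^\beta$ that does not depend on $G_j$. A phase with $k$ new calls makes at most $\beta k^2$ calls to level $j-1$.

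Fix the random string. The calls in a phase are determined by the phase number, the initial state and the answers. There are therefore at most $2^I$ possible sequences of calls, where
$$I=2S+\beta Q\ \text{ in general},\qquad I=\beta Q\ \text{ if the program has a single phase}.$$
Fix one sequence and $k$ positions in it, and let $G_j$ be Gaussian. Consider the event that these positions hold the first $k$ new calls. Condition on the values of $G_j^\top a$ at the earlier chosen positions. At the next one, $G_j^\top a+b$ is Gaussian with covariance $\mathrm{dist}(a,W)^2I_D$, where $W$ is spanned by the earlier chosen vectors. The call is new with probability at most $\Pr[\|g_j\|<1]\le2^{-2D}$.

There are at most $Q^k\le2^{Dk}$ choices of positions. So the probability that some sequence has $k$ new calls is at most $2^{I-Dk}$. Except with probability $2^{-D/2}$, every phase thus has at most $\lfloor I/D+1/2\rfloor\le2I/D$ new calls. As before, fix $G_j$ of norm at most $3\sqrt d$ for which this holds for all but a fraction $2^{1-D/2}$ of the random strings.

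The new budget per phase is $4\beta I^2/D^2\le4\beta^3I^2/d^2$. There are two cases.

- With several phases, the budget is at most $36\beta^5S^2/d^2\le S/q$. We merge groups of $q$ consecutive phases. This divides the number of phases by $q$, rounded up, and keeps the budget at most $S$.
- With a single phase, the budget is at most $4\beta^5Q^2/d^2\le Q/q$.

**Conclusion.** After $\lceil\log_qN\rceil$ levels a single phase remains. After $\lceil4/\alpha\rceil$ more, its budget is below 1. So the program at level 0 makes no calls.

Compose all the simulators with an exact oracle for $\Sigma_0$. The phase boundaries fall at fixed query numbers. The result is therefore a valid SQ oracle for $\mathcal D_\varsigma$ that does not depend on the random string.

For all but a fraction $O(J2^{-D/2})=o(1)$ of the random strings, no budget is exceeded and $\Sigma_0$ is never consulted. The simulators do not use $\varsigma$, so for these strings the algorithm returns the same classifier for both signs. Its two errors sum to 1. For one of the signs, the expected error is thus at least $1/2-o(1)$. □
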